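# A Distributed Dual Newton Algorithm with Optimal Factorial Rate for Constrained Convex Optimization over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that minimize a sum of private strongly convex costs, subject to compact local constraints and a coupling equality, over a time-varying directed network. Gu, Wu and Li bounded the objective error for this problem by $O(\ln T/T)$ after $T$ rounds. Under their assumptions, we give a randomized algorithm that converges faster than every geometric sequence for almost every feasible right-hand side. Its output becomes exactly feasible in finite time, and its objective error is $T^{-\Omega(T)}$. After $N$ local minimizations per agent, the error is at most $N^{-(1-o(1))N}$, with a leading exponent independent of dimension and conditioning. A lower bound shows that this exponent is exact. For the remaining feasible right-hand sides the convergence is geometric, which cannot be improved in general. The costs need not be smooth, and the agents need no knowledge of the network.

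**Keywords:** Convex optimization; Distributed algorithm; Dual decomposition; Superlinear convergence; Multi-agent network.

## 1. Introduction

Economic dispatch, network utility maximization and distributed predictive control all ask a group of agents to share resources at least total cost. Dual decomposition suits these problems. Given a price vector, each agent solves a local subproblem, and the sum of the local residuals is the gradient of the dual function. Falsone et al. [3] combined this idea with doubly stochastic consensus. For unbalanced time-varying graphs, Gu, Wu and Li [1] combined a regularized dual with the push-sum method of Nedić and Olshevsky [2]. Their main theorem bounds the objective error from above by $O(\ln T/T)$. They also state an $O(\sqrt{\ln T/T})$ bound on the constraint violation, to which we return in Section 5.

Related guarantees fall into three groups. The first consists of polynomial rates. Aybat and Hamedani [4] obtained $O(1/k)$ after $k$ iterations for resource sharing. For strongly convex consensus problems with conic constraints, they obtained $O(1/k^2)$ using $O(k\ln k)$ rounds [5]. Kim and Ahn [6] recently proved an $O(1/k)$ dual rate for nonsmooth strongly convex costs with coupling constraints. The second group consists of geometric rates for smooth strongly convex costs [7, 8]. The third uses cutting planes to obtain a polylogarithmic dependence on the accuracy, with two processors or a shared blackboard [9, 10]. None of these bounds is faster than geometric, and we know of no such bound under the assumptions of [1].

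This paper makes two contributions. First, for every choice of costs and local constraints allowed in [1], and almost every feasible right-hand side, we obtain zero constraint violation and objective error at most
$$\left(\frac{\ln^8N}{N}\right)^N$$
for all large $N$, where $N$ counts local subproblems per agent. Second, we show that no method based on these subproblems can guarantee an error below $(N\ln^8N)^{-N}$ in the same sense. Thus the almost-everywhere complexity of reaching accuracy $\varepsilon$ is
$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

Several ingredients are classical. Our safeguard is the ellipsoid method [11, 12], applied to the regularized dual of [1], and we claim no novelty for its geometric rate. Difference Jacobians and their reuse go back to Steffensen and Shamanskii; see [13]. Our primal recovery is an accuracy certificate in the sense of [14]. Generic nondegeneracy of convex problems is studied in [15], and Lemma 4 is a simple case of Dorronsoro's quantitative differentiation theorem [16]. Fast average-case root finding is known for random smooth functions of one variable [17]. Here, in contrast, the dual gradient is fixed, multivariate and only Lipschitz. The new step is to perturb each Newton iterate at the scale of its anticipated error, which turns quantitative differentiation into a sharp convergence rate.

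The improvement has a price. The algorithm is randomized, and it replaces push-sum by exact summation through an elected coordinator. As in [1], arithmetic and local minimization are exact. The factorial bound is asymptotic, and our explicit geometric bound depends on the number of coupling constraints.

Section 2 describes the problem. Section 3 presents the algorithm and the theorems, which are proved in Section 4. Section 5 gives an example, and Section 6 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf e_l$ for the coordinate vectors, and $Q^+$ for the Moore–Penrose inverse.

## 2. The distributed problem with coupling constraints

### 2.1. Problem and dual function

Consider $m\ge2$ agents and the problem
$$\min_{x_i\in X_i}\ F(x):=\sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\qquad\sum_{i=1}^mA_ix_i=b:=\sum_{i=1}^m b_i\in\mathbb R^p.\tag{1}$$
Only agent $i$ knows $(f_i,X_i,A_i,b_i)$. Put $X=\prod_iX_i$. The problem is feasible exactly when $b$ belongs to $Y:=\sum_iA_iX_i$, which we assume throughout. "Almost every $b$" refers to Lebesgue measure on the affine hull of $Y$.

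Let $x^*$ be the solution and $F^*=F(x^*)$. For $x\in X$, set
$$\operatorname{err}(x)=\max\Big\{F(x)-F^*,\ \Big\|\sum_iA_ix_i-b\Big\|\Big\}.$$
Define the local minimizers, their residual and the dual function by
$$x_i(\lambda)=\arg\min_{x_i\in X_i}\{f_i(x_i)+\lambda^\top A_ix_i\},$$
$$g(\lambda)=\sum_i(A_ix_i(\lambda)-b_i),\qquad \phi(\lambda)=F(x(\lambda))+\lambda^\top g(\lambda).$$
A *query* is an evaluation of $g$. It costs each agent one local minimization.

### 2.2. Assumptions

**Assumption 1.** Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is $\tau_i$-strongly convex, and each $X_i$ is nonempty, compact and convex.

It is standard that $\phi$ is then concave and that $\nabla\phi=g$ is Lipschitz with constant $L=\sum_i\|A_i\|^2/\tau_i$. Weak duality gives
$$F(x(\lambda))-F^*\le-\lambda^\top g(\lambda).\tag{2}$$
Consequently, $\operatorname{err}(x(\lambda))$ is at most the computable quantity
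$$\Psi(\lambda):=\max\{\|g(\lambda)\|,\,-\lambda^\top g(\lambda)\}.$$
The following constants appear only in the analysis:
$$G=\max\Big\{1,\max_{x\in X}\Big\|\sum_iA_ix_i-b\Big\|\Big\},\quad \Delta=F^*-\min_XF,\quad D_0=\sqrt{2\Delta}+2G^2(L+1)^2.$$

In round $t$, each agent broadcasts one message to its out-neighbors in a directed graph $\mathcal G[t]$.

**Assumption 2.** For some integer $B\ge1$, the union of $\mathcal G[kB],\dots,\mathcal G[(k+1)B-1]$ is strongly connected for every $k\ge0$.

The agents know neither $m$ nor $B$. Unlike in [1], they need not know their out-degrees.

## 3. Algorithm and main results

### 3.1. Distributed dual Newton algorithm

We first specify the queries and then explain how the network carries them out.

The *safeguard sequence* consists of stages $n=1,2,4,\dots$. Stage $n$ sets
$$\gamma=e^{-2n},\qquad \phi_\gamma(\lambda)=\phi(\lambda)-\tfrac\gamma2\|\lambda\|^2,\qquad R=2\|g(0)\|/\gamma.$$
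It performs $33p^2n$ ellipsoid steps, starting from the ball of radius $R$ about $0$. A step queries the center $c$. It then takes the smallest ellipsoid containing the points $y$ of the current one with $\nabla\phi_\gamma(c)^\top(y-c)\ge0$.

The main iteration runs in blocks, with parameters
$$w_s=3p+2+\lfloor\ln s\rfloor,\qquad h_s=\max\{1,\lfloor\tfrac12\ln s-3\ln\ln(s+2)\rfloor\}.$$

**Algorithm 1.** Query $0$ and take $x(0)$ as the candidate solution. For $s=1,2,\dots$, perform the following block.

1. Let $\lambda[s]$ minimize $\Psi$ among all points queried so far, and put $\Psi_s=\Psi(\lambda[s])$.
2. Query the $2p+1$ points $y_k$ given by $\lambda[s]$ and $\lambda[s]\pm s\Psi_s\mathbf e_l$, $1\le l\le p$. If there are convex weights with $\sum_k\alpha_kg(y_k)=0$, take $\sum_k\alpha_kx(y_k)$ as the candidate. Otherwise take $x(\lambda[s])$. If $\Psi_s=0$, keep this candidate, which is $x^*$, and repeat the last query forever.
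3. Put $j_s=\lfloor-\ln\Psi_s\rfloor$ and $r_k=e^{-j_s-kh_s}$. Draw $\xi_0,\dots,\xi_{w_s}$ independently and uniformly from the unit ball of $\mathbb R^p$. Set $z_0=\lambda[s]+r_0\xi_0$. Using $p+1$ queries, form the matrix $Q$ with columns $(g(z_0+r_0\mathbf e_l)-g(z_0))/r_0$.
4. For $k=0,\dots,w_s-1$, query
$$z_{k+1}=z_k-Q^+g(z_k)+r_{k+1}\xi_{k+1}.$$
5. If $\Psi(z_{w_s})>e^{-w_s}\Psi_s$, make the next $w_s$ queries of the safeguard sequence.

We denote by $\widehat x^N$ the candidate in force after $N$ queries. The network implements the algorithm by three rules.

*Labels.* Each agent draws a uniform label from $[0,1]$. The labels are distinct with probability one, and we assume this from now on. Time is divided into periods $q=1,2,\dots$, where period $q$ has $q$ slots of $q$ rounds. During slot $j$, an agent broadcasts the $j$th smallest label it currently knows, if there is one. Its *tag* is the number of labels it knows, and its *rank* is the position of its own label among them. Whenever its tag increases, it discards its optimization state and starts again.

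*Queries.* The agent of rank 1 runs Algorithm 1. For query $N+1$, it sends a token on a lap through the ranks $1,2,\dots$ and back to itself. The token holds the query point, a partial sum of residuals, the starting time of the lap, and the weights and query index describing $\widehat x^N$. It also holds a tag and a counter, which determines the addressee. Each addressee computes and stores its local minimizer, adds its residual, and increases the counter. In every round, each agent broadcasts the token with the largest counter among those it has accepted. It accepts only tokens carrying its own tag.

*Output.* At time $T$, agent $i$ takes the last token it has processed whose lap started by time $T/2$. Its output $\widehat x_i[T]$ is its own component of the candidate described there.

A message contains at most $4p+6$ numbers. The functions $f_i$ and the sets $X_i$ are never transmitted.

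### 3.2. Statement of main results

The first theorem provides global convergence, which the later proofs use to enter the local regime.

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $D=800p^2GD_0$. For every $b\in Y$, $N\ge1$ and $T\ge4(mB)^3$,
$$\operatorname{err}(\widehat x^N)\le D\exp\Big(-\frac{N}{2200p^2}\Big),\qquad \operatorname{err}(\widehat x[T])\le D\exp\Big(-\frac{T}{17600\,m^2Bp^2}\Big).$$

The next two theorems are our main upper bounds. Their exceptional null set depends only on $(f_i,X_i,A_i)_{i=1}^m$.

**Theorem 2 (Convergence rate).** Let Assumptions 1 and 2 hold. For almost every $b\in Y$, with probability one, all sufficiently large $N$ and $T$ satisfy
$$0\le F(\widehat x^N)-F^*\le\Big(\frac{\ln^8N}{N}\Big)^N,\qquad 0\le F(\widehat x[T])-F^*\le T^{-T/(9m^2B)}.$$

**Theorem 3 (Constraint violation).** Let Assumptions 1 and 2 hold. For almost every $b\in Y$ and all sufficiently large $N$ and $T$,
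$$\sum_iA_i\widehat x_i^N=\sum_iA_i\widehat x_i[T]=b.$$

A feasible $x$ satisfies $\|x-x^*\|^2\le2(F(x)-F^*)/\min_i\tau_i$. Hence the distance to the solution is at most $(N!)^{-1/2+o(1)}$.

For the lower bound, a *query method* is any possibly randomized method that knows all data except $f_1$. It observes $x_1(\lambda)$ and $f_1(x_1(\lambda))$ at adaptively chosen points $\lambda$, and returns $\widehat x^N\in X$ after $N$ observations.

**Theorem 4 (Lower bound).** Consider (1) with $m=2$, $p=1$, $A_1=A_2=1$, $X_1=X_2=[0,\frac12]$ and $f_2(x)=x^2/2$. For every query method, the following hold.

(i) There is a $\frac13$-strongly convex $f_1$ such that, with probability at least $0.99$ over a uniform $b\in[0,1]$ and the method's random choices,
$$\operatorname{err}(\widehat x^N)\ge(N\ln^8N)^{-N}\quad\text{for all large }N.$$

(ii) There is a $\frac13$-strongly convex $f_1$ such that, for $b=\frac12$, almost surely $\operatorname{err}(\widehat x^N)\ge e^{-CN}$ for all large $N$. Here $C$ is an absolute constant.

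Adding agents with $A_i=0$ and decoupled coordinates with known quadratic costs extends Theorem 4 to all $m\ge2$ and $p\ge1$. By (i), the exponent $N\ln N$ is optimal, including its constant. The order $T\ln T$ is also optimal among methods that make a bounded number of queries per round. By (ii), the exceptional set in Theorem 2 cannot be removed.

## 4. Proof of main results

We begin with three lemmas, on the network, the candidates and the safeguard.

**Lemma 1.** If $T\ge4(mB)^3$, then $\widehat x[T]=\widehat x^N$ for some $N\ge T/(8m^2B)$.

*Proof.* Any $mB$ consecutive rounds contain $m-1$ complete windows from Assumption 2. An item that all its holders keep broadcasting gains a holder in each window, until everyone has it. It therefore reaches all agents within $mB$ rounds.

Consider period $mB$. If everyone knows the $j-1$ smallest labels when slot $j$ starts, all holders of the $j$th smallest label broadcast it during that slot. By induction, all agents have tag $m$ by time $\sum_{q\le mB}q^2\le(mB)^3$.

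Agents with tag $m$ have the correct ranks and ignore tokens with smaller tags. They therefore execute one correct copy of Algorithm 1. After time $(mB)^3$, each hop takes at most $mB$ rounds and each lap at most $m^2B$ rounds.

Every lap started by time $T/2$ thus ends by time $T$, so all agents use the same token for their output. If it belongs to query $N+1$, then
$$N\ge\Big\lfloor\frac{T/2-(mB)^3}{m^2B}\Big\rfloor\ge\frac{T}{8m^2B}.\qquad\square$$

**Lemma 2.** The candidate $\widehat x$ formed in block $s$ satisfies $\operatorname{err}(\widehat x)\le Gs\Psi_s$. If the weights in step 2 exist, then $\widehat x$ is feasible and
$$0\le F(\widehat x)-F^*\le(1+L)s^2\Psi_s^2.$$

*Proof.* If the weights do not exist, then $\operatorname{err}(\widehat x)\le\Psi_s$. If they do, feasibility follows from linearity. By convexity, (2) and $\sum_k\alpha_kg(y_k)=0$,
$$F(\widehat x)-F^*\le-\sum_k\alpha_k(y_k-\lambda[s])^\top g(y_k)\le s\Psi_s\max_k\|g(y_k)\|.$$
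The maximum is at most $G$, and also at most $\Psi_s+Ls\Psi_s$. $\square$

**Lemma 3.** After $M\ge0$ safeguard queries, some queried point has $\Psi\le D_0e^{-M/(132p^2)}$.

*Proof.* In stage $n$, let $\lambda_\gamma$ maximize $\phi_\gamma$. Then $g(\lambda_\gamma)=\gamma\lambda_\gamma$. Strong concavity gives $\|\lambda_\gamma\|\le R/2\le G/\gamma$. The inequality $\phi_\gamma(\lambda_\gamma)\ge\phi(0)=\min_XF$ gives $\gamma\|\lambda_\gamma\|^2\le2\Delta$.

The ball of radius $\gamma^4R$ about $\lambda_\gamma$ lies in the initial ball and has relative volume $e^{-8np}$. An ellipsoid step with nonzero gradient multiplies the volume by at most $e^{-1/(2p+2)}$ [12]. Since $33p^2n/(2p+2)>8np$, some center $c$ and some $y$ in the small ball satisfy $\nabla\phi_\gamma(c)^\top(y-c)\le0$. Hence
$$\gamma\|c-\lambda_\gamma\|^2\le\nabla\phi_\gamma(c)^\top(\lambda_\gamma-c)\le\nabla\phi_\gamma(c)^\top(\lambda_\gamma-y)\le(L+1)\|c-\lambda_\gamma\|\gamma^4R.$$
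Thus $\|c-\lambda_\gamma\|\le\rho:=2G(L+1)\gamma^2$. Using $\lambda_\gamma^\top g(\lambda_\gamma)\ge0$, we obtain
$$\|g(c)\|\le\sqrt{2\Delta\gamma}+L\rho,\qquad -c^\top g(c)\le(G/\gamma)L\rho+G\rho.$$
It follows that $\Psi(c)\le D_0e^{-n}$.

Stage $n$ ends within $66p^2n$ safeguard queries. If $M\ge66p^2$, some completed stage therefore has $n\ge M/(132p^2)$. For smaller $M$, use $\Psi(0)\le G\le D_0/2$. $\square$

**Proof of Theorem 1.** Write $W_s=\sum_{t<s}w_t=W'+W''$, where $W''$ comes from the blocks that used the safeguard. The other blocks give $\Psi_s\le Ge^{-W'}$, and Lemma 3 gives $\Psi_s\le D_0e^{-W''/(132p^2)}$. Therefore
$$\Psi_s\le D_0e^{-W_s/(133p^2)}.\tag{3}$$

Block $t$ makes at most $3w_t$ queries. Suppose $\widehat x^N$ was formed in block $s\ge2$ and $\Psi_s>0$. Then $s\le N\le3W_{s+1}+2p+2\le8W_s$. By Lemma 2,
$$\operatorname{err}(\widehat x^N)\le GD_0Ne^{-N/(1064p^2)}\le De^{-N/(2200p^2)}.$$
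If $\Psi_s=0$, the error is zero. In the remaining case the candidate was formed before block 2, so $N\le19p^2$ and the error is at most $G^2$. The bound holds in this case too. Lemma 1 gives the bound in $T$. $\square$

For Theorems 2 and 3, we need to measure how far a Lipschitz map is from affine at each scale. Fix a smooth compactly supported probability density $\chi$ on $\mathbb R^d$. For a Lipschitz map $a:\mathbb R^d\to\mathbb R^d$ with Jacobian $a'$, and an integer $K\ge1$, define
$$J_j(z)=\int a'(z-e^{-j}u)\chi(u)\,du,$$
$$\beta_j(z)^2=\|J_{j+1}(z)-J_j(z)\|^2+\int_{\|u\|\le K}\big\|e^j\big(a(z+e^{-j}u)-a(z)\big)-J_j(z)u\big\|^2du.$$

**Lemma 4** (cf. [16]). For almost every $z$, we have $\sum_{j\ge0}\beta_j(z)^2<\infty$ for every $K$.

*Proof.* It suffices to treat one $K$. Multiplying $a$ by a smooth cutoff equal to one near $z$ changes only finitely many terms. We may therefore assume that $a$ has compact support. By Plancherel's theorem,
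$$\int\beta_j(z)^2dz=(2\pi)^{-d}\int\|\widehat a(\zeta)\|^2\|\zeta\|^2M(e^{-j}\zeta)\,d\zeta,$$
where
$$M(\zeta)=|\widehat\chi(\zeta/e)-\widehat\chi(\zeta)|^2+\|\zeta\|^{-2}\int_{\|u\|\le K}\big|e^{\mathrm i\zeta^\top u}-1-\mathrm i\widehat\chi(\zeta)\zeta^\top u\big|^2du.$$
Since $|\widehat\chi(\zeta)-1|\le C\|\zeta\|$ and $|\widehat\chi(\zeta)|\le C/\|\zeta\|$, we have $M(\zeta)\le C\min\{\|\zeta\|^2,\|\zeta\|^{-2}\}$. Thus $\sum_jM(e^{-j}\zeta)$ is bounded uniformly in $\zeta$. This gives $\int\sum_j\beta_j^2\le C\int\|a'\|^2<\infty$. $\square$

Let $V=\operatorname{span}(Y-Y)$, and let $\Pi$ be the orthogonal projection onto $V$. If $V=\{0\}$, then $g=0$ and there is nothing to prove. Otherwise, note that $g$ takes values in $V$. For $\lambda\perp V$, the function $\lambda^\top A_ix_i$ is constant on $X_i$. Hence $g$, $\phi$ and $\Psi$ depend only on $\Pi\lambda$.

We apply Lemma 4 on $V$ to $a(\lambda)=\sum_iA_ix_i(\lambda)$, identifying the affine hull of $Y$ with $V$ by a translation. This map does not depend on $b$. Its Jacobians are extended by zero on $V^\perp$.

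Call $b$ *regular* if there is $\lambda^*\in V$ with $g(\lambda^*)=0$ such that:

- $a$ is differentiable at $\lambda^*$, and its Jacobian $J$ is invertible on $V$;
- $J_j:=J_j(\lambda^*)$ tends to $J$;
- $\beta_j:=\beta_j(\lambda^*)$ is square summable for every $K$.

**Lemma 5.** Almost every $b\in Y$ is regular. For regular $b$, put $\delta(\lambda)=\|\Pi\lambda-\lambda^*\|$. There is $C_0$ such that
$$C_0^{-1}\delta(\lambda)\le\Psi(\lambda)\le C_0\delta(\lambda)\tag{4}$$
whenever either $\delta(\lambda)$ or $\Psi(\lambda)$ is sufficiently small.

*Proof.* Almost every $b$ lies in the relative interior of $Y$. The optimal value of (1) is a finite convex function of $b\in Y$, so at such a point it has a subgradient $-\lambda^*\in V$. Then $x^*=x(\lambda^*)$ and $a(\lambda^*)=b$.

Consider the points of $V$ at which differentiability, convergence of $J_j$, or square summability fails. They form a null set, by Rademacher's theorem, Lebesgue's differentiation theorem and Lemma 4. The area formula [18] gives
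$$|a(S)|\le\int_S|\det a'|$$
for measurable $S\subset V$, with measure and determinant taken in $V$. So this null set has a null image, and so does the set on which $a'$ is singular. This proves the first claim.

For regular $b$, there are $c,\delta_0>0$ with $\|g(\lambda)\|\ge c\delta(\lambda)$ whenever $\delta(\lambda)\le\delta_0$. Also $\Psi(\lambda)\le\max\{1,\|\Pi\lambda\|\}L\delta(\lambda)$. This proves (4) when $\delta(\lambda)\le\delta_0$.

In particular, $\lambda^*$ is an isolated, hence unique, maximizer of $\phi$ on $V$. By concavity and compactness of the sphere, there is $c'>0$ such that $\delta(\lambda)\ge\delta_0$ implies
$$c'\delta(\lambda)\le\phi(\lambda^*)-\phi(\lambda)\le\|g(\lambda)\|\,\delta(\lambda).$$
Thus $\Psi(\lambda)<c'$ forces $\delta(\lambda)<\delta_0$. $\square$

Fix a regular $b$. If some $\Psi_s$ vanishes, Theorems 2 and 3 are immediate, so we consider only blocks with $\Psi_s>0$. By (3), $s\Psi_s\to0$ at a rate independent of the random choices.

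**Lemma 6.** Almost surely, all but $O(S/\ln S)$ of the first $S$ blocks skip the safeguard and satisfy
$$\Psi_{s+1}\le e^{-w_s(h_s-1)}\Psi_s.\tag{5}$$

*Proof.* Fix an integer $K\ge C_0+2$. Below, $s\ge s_0$ for a sufficiently large $s_0$. The index $s_0$, the constants and the $o(1)$ terms are independent of the random choices. Abbreviate $j=j_s$, $w=w_s$ and $h=h_s$, and put
$$E(z)=g(z)-J_j(z-\lambda^*),\qquad z_k'=z_k-Q^+g(z_k).$$

*(i) Every block advances by at least one scale.* We have $\Psi_s\le r_0<e\Psi_s$. By (4), the points $z_0$ and $z_0+r_0\mathbf e_l$ satisfy $\delta\le Kr_0$. Differentiability at $\lambda^*$ then gives $Q=J+o(1)$.

The columns of $Q$ lie in $V$, so $Q$ maps $V$ onto $V$ with a bounded inverse. Consequently $QQ^+v=v$ and $\|Q^+v\|\le C\|v\|$ for $v\in V$. It follows that
$$J_j(z_k'-\lambda^*)=-E(z_k)+(Q-J_j)Q^+g(z_k).$$
Since $J_j\to J$ and $\|g\|\le L\delta$, we get
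$$\delta(z_k')\le C_1\big(\|E(z_k)\|+\|Q-J_j\|\,\delta(z_k)\big).\tag{6}$$
For $k=0$, the right side is $o(r_0)$. Also $r_1=o(r_0)$, because $h_s\to\infty$. Hence $\Psi(z_1)=o(\Psi_s)$ by (4), and
$$j_{s+1}\ge j_s+1.\tag{7}$$

*(ii) A sufficient condition for (5).* Choose $\eta>0$ with $C_1\eta(1+2K\sqrt p)\le1$. Call the block *good* if it passes the following $p+w$ tests, taken in order:
$$\|E(z_0+r_0\mathbf e_l)\|\le\eta e^{-h}r_0\quad(1\le l\le p),\qquad \|E(z_k)\|\le\eta e^{-h}r_k\quad(0\le k<w).$$
The first $p+1$ tests imply $\|Q-J_j\|\le2\sqrt p\,\eta e^{-h}$. By (6) and induction, passing all tests up to that of $z_k$ implies
$$\delta(z_k')\le r_{k+1},\qquad\delta(z_{k+1})\le2r_{k+1}\le Kr_{k+1}.\tag{8}$$
A good block therefore has $\Psi(z_w)\le2eC_0e^{-wh}\Psi_s$. For large $s$, this gives (5), and the safeguard is skipped.

*(iii) The probability of a bad block.* Put $\Sigma_s=\sum_{l=j}^{j+wh-1}\beta_l^2$. Consider a tested point $z$ at scale $r_k$, and condition on everything before the use of $\xi_k$. If $k\ge1$, suppose that the earlier tests were passed.

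The vector $u=(\Pi z-\lambda^*)/r_k$ is a translate of $\Pi\xi_k$. Its density on $V$ is therefore bounded by a constant depending only on $p$. By (i) and (8), $\|u\|\le K$. Moreover,
$$\frac{E(z)}{r_k}=\Big(\frac{g(\lambda^*+r_ku)}{r_k}-J_{j+kh}u\Big)+(J_{j+kh}-J_j)u.$$
The first term has conditional mean square at most $C\beta_{j+kh}^2$. By the Cauchy–Schwarz inequality, the squared norm of the second is at most $K^2wh\Sigma_s$.

Apply Markov's inequality and sum over the possible first failed tests. Since $w,h\le C\ln s$ and $e^{2h}\le s/\ln^6s$, we find
$$\mathbb P(\text{block $s$ is bad}\mid\text{earlier blocks})\le C(p+w)wh\,e^{2h}\Sigma_s\le\frac{Cs}{\ln^3s}\Sigma_s.\tag{9}$$

*(iv) Counting bad blocks.* Fix $l$, and let $s_1\ge s_0$ be the first block whose sum $\Sigma_s$ contains the index $l$, if there is one. By (7), every such block satisfies
$$s-s_1\le j_s-j_{s_1}<w_{s_1}h_{s_1}\le C\ln^2s_1.$$
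Thus, for every realization, $\sum_{s\ge s_0}\Sigma_s/\ln^2s\le C\sum_l\beta_l^2$. Together with (9), this yields
$$\mathbb E\sum_{s\ge s_0}\frac{\ln s}{s}\,\mathbf 1\{\text{block $s$ is bad}\}<\infty.$$
The sum is finite almost surely. Since $(\ln s)/s$ decreases for $s\ge3$, there are $O(S/\ln S)$ bad blocks up to $S$. $\square$

**Proof of Theorems 2 and 3.** By Lemma 5, we may assume that $b$ is regular. By (4), $\delta(\lambda[s])=o(s\Psi_s)$, so
$$\frac{g(\lambda[s]\pm s\Psi_s\mathbf e_l)}{s\Psi_s}=\pm J\mathbf e_l+o(1).$$
These vectors lie in $V$. If their convex hull missed $0$, some unit vector $v\in V$ would have nonnegative inner product with all of them. This would give $\|J^\top v\|=o(1)$, which is impossible for large $s$. Hence the weights in step 2 exist for all large $s$. Lemmas 1 and 2 now prove Theorem 3.

Let $\widehat x^N$ be formed in block $S$. By Lemma 6, the safeguard has made $O(S)$ queries almost surely. Therefore
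$$N=S\ln S+O(S).$$
Each exceptional block in Lemma 6 removes $O(\ln^2S)$ from the sum of the exponents in (5). Since $\Psi_s$ never increases,
$$\begin{aligned}-\ln\Psi_S&\ge\sum_{s<S}w_s(h_s-1)-O(S\ln S)\\&\ge\tfrac12S\ln^2S-3S\ln S\ln\ln S-O(S\ln S).\end{aligned}$$
We also have $S\ln^2S=N\ln N-N\ln\ln N+O(N)$. Lemma 2 then gives
$$0\le F(\widehat x^N)-F^*\le\exp\big(-N\ln N+7N\ln\ln N+O(N)\big).$$
This proves the first bound of Theorem 2. The second follows from Lemma 1. $\square$

**Proof of Theorem 4.** We draw $f_1$ at random and bound the number of scales that a query reveals.

*The instance.* Let $\psi$ be continuous and 1-periodic, with $\psi(0)=0$ and slopes $1,-1,-1,1$ on the four quarters of $[0,1]$. Its integral over a period is zero. Set
$$\epsilon_j=\frac1{80\sqrt{j+2}\,\ln(j+2)},\qquad\text{so that}\qquad\sum_{j\ge0}\epsilon_j^2\le\frac3{6400}.$$
For each interval $I=[k4^{-j},(k+1)4^{-j}]\subset[0,1]$, draw $\omega_I$ independently and uniformly from $[-\epsilon_j,\epsilon_j]$.

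Start with $v_0(y)=y/2$. If the slope of $v_j$ on $I$ lies in $[\frac38,\frac58]$, put
$$v_{j+1}(y)=v_j(y)+\omega_I4^{-j}\psi(4^jy)\qquad(y\in I).$$
Otherwise call $I$ *frozen* and put $v_{j+1}=v_j$ on $I$. The uniform limit $v$ has difference quotients in $[\frac14,\frac34]$, with $v(0)=0$ and $v(1)=\frac12$. On each interval of level $j$, the functions $v$ and $v_j$ have the same endpoint values and the same integral.

Define $f_1(0)=0$ and $f_1'(v(y))=y-v(y)$. The difference quotients of $f_1'$ lie in $[\frac13,3]$, and we extend $f_1'$ to $\mathbb R$ with slope 1. The solution of (1) and its multiplier are
$$x^*=(v(b),\,b-v(b)),\qquad\lambda^*=v(b)-b\in[-\tfrac12,0].$$
Strong convexity of the Lagrangian gives, for $x\in X$,
$$\tfrac16\|x-x^*\|^2\le F(x)-F^*+\lambda^*(x_1+x_2-b)\le\tfrac32\operatorname{err}(x).\tag{10}$$

For a query $\lambda$, let $\mu$ be the projection of $-\lambda$ onto $[0,\frac12]$, and let $y$ solve $y-v(y)=\mu$. The answer is
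$$x_1(\lambda)=v(y),\qquad f_1(x_1(\lambda))=yv(y)-\tfrac12v(y)^2-\int_0^yv.\tag{11}$$

*What a query reveals.* The function $|\psi|^{-1/2}$ is integrable. By Birkhoff's ergodic theorem for $y\mapsto4y\bmod1$, almost every $b$ has a constant $C_b$ with
$$\sum_{j<n}|\psi(4^jb)|^{-1/2}\le C_bn\qquad(n\ge1).\tag{12}$$
Fix an irrational $b$ with this property. Let $I_j$ be the interval of level $j$ containing $b$, and put
$$\omega_j=\omega_{I_j},\qquad q_j=\epsilon_j|\psi(4^jb)|,\qquad\sigma_j=\frac b2+\sum_{l<j}\omega_l4^{-l}\psi(4^lb).$$
Let $\mathcal F_j$ be generated by the method's random choices and all $\omega_I$ except $\omega_j,\omega_{j+1},\dots$. We have $|\sigma_\infty-\sigma_j|\le4^{-j}$. Because $\omega_j$ is uniform and independent of the other variables,
$$\text{the conditional density of $\sigma_\infty$ given $\mathcal F_j$ is at most }4^j/(2q_j).\tag{13}$$

We claim that if $|\mu-b+\sigma_j|>4^{-j}$, then $\mu$ and $\mathcal F_j$ determine the answer (11). If one of $I_0,\dots,I_{j-1}$ is frozen, then $\mathcal F_j$ determines all of $v$. Otherwise $v_j(b)=\sigma_j$. The image of $I_j$ under $y\mapsto y-v(y)$ then contains $b-\sigma_j$ and has length at most $4^{-j}$. So the point $y$ in (11) lies outside $I_j$. Since $\mathcal F_j$ determines $v$ outside $I_j$, as well as $\int_{I_j}v$, the claim follows.

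Let $\mu_k$ correspond to query $k$. Define $n_0=0$ and
$$n_{k+1}=\min\{j>n_k:\ |\mu_{k+1}-b+\sigma_j|>4^{-j}\}.$$
By induction, $n_k$ is a stopping time and $\mathcal F_{n_k}$ determines the first $k$ answers. It therefore also determines $\mu_{k+1}$ and $\widehat x^k$.

For an integer $t\ge1$, the event $n_{k+1}>n_k+t$ forces $|\mu_{k+1}-b+\sigma_\infty|\le2\cdot4^{-n_k-t}$. By (13),
$$\mathbb P(n_{k+1}-n_k>t\mid\mathcal F_{n_k})\le2\cdot4^{-t}/q_{n_k}.$$
This is trivially true for $t\le0$ as well. In particular, every $n_k$ is finite almost surely.

*The total progress.* Put $Z_k=4^{n_{k+1}-n_k}q_{n_k}$. Then $\mathbb P(Z_k>z\mid\mathcal F_{n_k})\le8/z$, so $\mathbb E(\sqrt{Z_k}\mid\mathcal F_{n_k})\le2\sqrt8<6$. Hence $\mathbb E\prod_{k<N}\sqrt{Z_k}\le6^N$. By Markov's inequality and the Borel–Cantelli lemma, almost surely
$$4^{n_N}\le49^N\prod_{k<N}q_{n_k}^{-1}\quad\text{for all large }N.\tag{14}$$
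Similarly, (13) and the Borel–Cantelli lemma give, almost surely,
$$|\widehat x_1^N-\sigma_\infty|\ge N^{-2}4^{-n_N}q_{n_N}\quad\text{for all large }N.\tag{15}$$

Write $\nu=n_N/N\ge1$. The indices $n_k$ are distinct, so (12) and the arithmetic–geometric mean inequality give
$$\prod_{k<N}|\psi(4^{n_k}b)|^{-1}\le(C_b\nu)^{2N}.$$
Then (14) yields $4^\nu\le C\nu^2\sqrt{\nu N}\ln(\nu N)$. This implies first that $\nu=O(\ln N)$, and then that
$$4^{2n_N}\le(CN\ln^7N)^N.$$
Since $n_N=O(N\ln N)$, (12) also gives $q_{n_N}\ge N^{-3}$ for large $N$. By (15), almost surely
$$\tfrac19|\widehat x_1^N-\sigma_\infty|^2\ge(N\ln^8N)^{-N}\quad\text{for all large }N.$$

Until freezing occurs, the slope on $I_j$ is $\frac12+\sum_{l<j}\pm\omega_l$, with signs fixed by $b$. By Kolmogorov's maximal inequality, some $I_j$ is frozen with probability at most $64\sum_j\epsilon_j^2/3\le0.01$. Otherwise $\sigma_\infty=v(b)=x_1^*$, and (10) gives the asserted bound. By Fubini's theorem, some realization of $f_1$ satisfies (i).

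*Part (ii).* Take $b=\frac12$, and let $I_j$ be the interval of length $4^{-j}$ centered at $b$. Choose a 1-Lipschitz function $\psi$, supported in $[-\frac12,\frac12]$, that has integral zero and equals a nonzero constant on $[-\frac18,\frac18]$. With $\omega_j$ independent and uniform on $[-\frac14,\frac14]$, set
$$v(y)=\frac y2+\sum_{j\ge0}\omega_j4^{-j}\psi\big(4^j(y-b)\big).$$
The derivatives of the summands are supported on essentially disjoint sets. So the difference quotients of $v$ lie in $[\frac14,\frac34]$, and no freezing is needed.

Define $f_1$ as before, and let $\sigma_j$ be the value at $b$ of the partial sum over indices below $j$. The proofs of (13)–(15) apply with the constant $q_j=|\psi(0)|/4$, and now $\sigma_\infty=x_1^*$ always. Inequality (14) gives $n_N=O(N)$ with an absolute constant. Then (15), (10) and Fubini's theorem prove (ii). $\square$

## 5. An example

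We report no numerical experiments. The following example shows why the regularization in our safeguard tends to zero.

Take $f_i(x)=x^2/2$, $X_i=[-2,2]$ and $A_i=b_i=1$, so that $x_i^*=1$. Run the algorithm of [1], in its notation, with $\gamma_i=1$ and $\theta_i[0]=-\frac12$. Every multiplier equals $-\frac12$ and every local minimizer equals $\frac12$. Each regularized gradient is $\frac12-1+\frac12=0$, so these values never change. The constraint violation stays at $m/2$. Thus the vanishing violation bound stated in [1, Theorem 3] does not hold with fixed regularization.

For the same data, $g(\lambda)=-m(\lambda+1)$ near $\lambda^*=-1$, so $b$ is regular. Algorithm 1 therefore becomes exactly feasible and satisfies the bounds of Theorem 2.

## 6. Conclusion

For strongly convex problems with coupling equalities, we determined the best rate that dual decomposition can guarantee for almost every right-hand side. It is $N^{-(1+o(1))N}$ in the number $N$ of local minimizations. It is attained, with exact feasibility, over unknown time-varying directed networks. We have not determined the best dependence of the exponent on $m$ and $B$ when time is counted in rounds. We also leave open whether a deterministic method attains the same constant in every dimension.
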